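\documentclass[graybox]{svmult}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title*{Jitter Limits of $H$-infinity Filtering for Cloud-Aided Suspension with Encoded Road Preview}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\abstract{This chapter studies how much delay jitter a cloud-aided $H_\infty$ suspension filter can tolerate when the cloud may encode the road profile and send it in advance. The link has $k$ noisy channels and an arbitrary bounded time-varying delay, and the encoder may not increase the energy of the road signal. For linear encoders, one frequency integral gives, within a factor of two, the largest jitter compatible with any attenuation level that is strictly feasible without jitter. The converse rests on a trace inequality and covers nonlinear filters that know the delay. The matching design is linear and uses no time stamps. It is causal when the level does not exceed the on-board noise gain, and has a fixed lag otherwise. The bounds meet as the link noise vanishes, and in this limit continuous nonlinear encoders do no better. If the jitter-free optimum lies below the on-board noise gain and is set by one nondegenerate resonance, a small jitter $\Delta$ costs order $\Delta^2$ with the best linear encoder, with an explicit constant, but at least order $\Delta$ without encoding.}

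\section{Introduction}

A vehicle connected to the cloud can draw on stored data that its own sensors cannot supply \cite{filev}. Road profile maps are one example. They are useful for estimating suspension states, since the road is the main input to the suspension and is difficult to measure on board.

Li, Kolmanovsky, Atkins, Lu and Filev \cite{li} formulated this Vehicle-to-Cloud-to-Vehicle (V2C2V) problem for a quarter car that receives the road velocity with a bounded time-varying delay. They gave sufficient linear matrix inequalities (LMIs) for an $H_\infty$ filter. In their simulations the cloud data helps when the delay is small, but with a large delay the estimate can be worse than that of an on-board Kalman filter. They mention two remedies without analyzing them: using several channels, and transmitting the road in advance. A full-car version with a moving horizon estimator was studied in \cite{zhang} under ideal communication. Refined bounds for fast-varying delays, such as those of \cite{shustin}, improve sufficient conditions but take the transmitted signal as given.

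In this chapter we ask how much the two remedies can achieve. We keep the vehicle, the road model and the delay class of \cite{li}, and let the cloud send any encoding of the road that does not increase its energy. Preview removes the constant part of the delay. What remains is the \emph{jitter} $\Delta$, the length of the interval in which the delay varies.

The closest earlier results come from sampling theory. When a prefilter is allowed, a sampler of given rate should keep the most important frequencies, up to a total measure equal to that rate. Versions of this principle are known for worst-case recovery \cite{magaril,meinsma}, mean-square distortion \cite{kipnis} and capacity \cite{chen}. Khanna and Sudan \cite{khanna} showed, in a different model, that adversarial delay together with noise makes the capacity of a continuous-time channel finite. A time-varying delay can act as a sampler, and our low-noise limit is the counterpart of these sampling results. A delay can also skip parts of the signal. At a positive noise level, the number of values sent must therefore be traded against the energy that is sure to arrive. To our knowledge this tradeoff has not been determined before.

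Our main contribution is a trace inequality for this tradeoff, together with a design that matches it. To each level $\gamma$ that is strictly feasible without jitter we associate an explicit function $\rho(\omega)<1$ and the number
\[
\Lambda=\frac1{2\pi}\int_{\rho>0}\frac{d\omega}{1-\rho(\omega)} .
\]
With $k$ channels, a linear encoder and a linear filter attain $\gamma$ if $\Delta\Lambda<k$. The filter is causal if $\gamma$ is at most the on-board noise gain, and has a fixed lag otherwise. No linear encoder attains $\gamma$ with any filter if $\Delta\Lambda>2k$. The factor two disappears for small link noise and, at a nondegenerate resonance, for small jitter. The low-noise converse extends to continuous nonlinear encoders, but it does not cover quantizing ones. The design combines transform coding with guard intervals \cite{weinstein} and buffering \cite{luck}, which are standard tools. What is new is how close to optimal they are once the hold times are chosen correctly.

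Section~\ref{sec:II} states the problem and three preliminary lemmas. Section~\ref{sec:III} proves the performance limits. Section~\ref{sec:IV} constructs the encoder and the filter and compares them with the limits. Section~\ref{sec:V} evaluates the results for the vehicle of \cite{li}, and Section~\ref{sec:VI} gives conclusions.

\section{Problem formulation}\label{sec:II}

We use the quarter-car model of \cite{li}, with the adjustable damper force set to zero as it is there:
\begin{equation}\label{car}
\begin{aligned}
\dot x_1&=x_2-v-\alpha w_1, &\qquad M_{us}\dot x_2&=-k_{us}x_1+k_sx_3+c_s(x_4-x_2),\\
\dot x_3&=x_4-x_2, & M_s\dot x_4&=-k_sx_3-c_s(x_4-x_2).
\end{aligned}
\end{equation}
The states are the tire deflection, wheel velocity, suspension deflection and body velocity. The road velocity $v$ is stored in the cloud, and $w_1$ is an unmapped road disturbance. We write (\ref{car}) as $\dot x=Ax+B_r(v+\alpha w_1)$. The masses, stiffnesses and damping are positive, so $A$ is Hurwitz. The road model and the measurements are
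\begin{equation}\label{meas}
\dot v=\beta w_2,\qquad y_0=C_0x+\epsilon w_3,\qquad y_1(t)=f(t-\tau(t))+\sigma w_4(t).
\end{equation}
Here $C_0=[0_{3\times1}\ \ I_3]$, $\alpha\ge0$, $\beta,\epsilon,\sigma>0$, and $f(t)\in\R^k$ is the signal sent by the cloud. In \cite{li}, $k=1$ and $f=v$. The noise matrices are left unspecified there; we give each noise its own component of $w=(w_1,w_2,w_3,w_4)$.

Signals are defined on $\R$ and vanish for sufficiently negative times. We write $\|\cdot\|$ for the $L_2$ norm, $\cF$ for the Fourier transform, and $|\cdot|$ for the Euclidean norm or Lebesgue measure.

\begin{assumption}\label{as:delay}
The delay is any Borel function with $0\le\tau_m\le\tau(t)\le\tau_M$, and $\Delta=\tau_M-\tau_m>0$.
\end{assumption}

An \emph{encoder} is a map $\cL$ from roads $v$ to locally bounded Borel signals $f$, with $\cL0=0$ and the following two properties.
\begin{itemize}
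\item \emph{Finite preview:} for some $\ell\ge0$ and every $t$, $f$ on $(-\infty,t]$ is determined by $v$ on $(-\infty,t+\ell]$.
\item \emph{No energy gain:} $\|\cL v\|\le\|v\|$ whenever $v\in L_2$.
\end{itemize}
It is \emph{continuous} if, for each $t$, the map $v\mapsto(\cL v)(t)$ is continuous on finite-dimensional spaces of roads. Linear encoders are continuous.

A \emph{filter} is any map $(y_0,y_1)\mapsto\hat x$ such that $\hat x$ up to time $t$ is determined by the measurements up to $t$ plus a fixed finite lag. It is \emph{causal} if the lag is zero. A filter \emph{with time stamps} may also depend on the whole function $\tau$. An encoder and a filter \emph{attain} the level $\gamma>0$ if
\begin{equation}\label{gamma}
\|x-\hat x\|\le\gamma\|w\|\quad\text{for all $w\in L_2$ and all delays in Assumption~\ref{as:delay}.}
\end{equation}

Let $g(s)=(sI-A)^{-1}B_r$ and $W=\gamma^{-2}I-\epsilon^{-2}C_0\tp C_0$, and define
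\begin{equation}\label{rho}
q(\omega)=g(i\omega)^*Wg(i\omega),\qquad
\mu=\frac{q}{1-\alpha^2q},\qquad
\rho=\sigma^2\Big(\mu-\frac{\omega^2}{\beta^2}\Big).
\end{equation}
As (\ref{key}) below shows, $\rho(\omega)$ is the fraction of the road energy at frequency $\omega$ that has to reach the vehicle.

\begin{assumption}\label{as:level}
The level $\gamma$ satisfies $\alpha^2q(\omega)<1$ and $\rho(\omega)<1$ for all $\omega\in\R$.
\end{assumption}

This is what we mean by strict feasibility without jitter; see the remark after Lemma~\ref{lem:two}. Both assumptions are in force throughout. The function $\rho$ is even and rational, has no real poles, and tends to $-\infty$ as $|\omega|\to\infty$. Put
\begin{equation}\label{Lambda}
\cB=\{\omega:\rho(\omega)>0\},\qquad
\nu(\lambda)=\frac{|\{\rho>\lambda\}|}{2\pi},\qquad
\Lambda=\frac1{2\pi}\int_{\cB}\frac{d\omega}{1-\rho(\omega)},
\end{equation}
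and let $Q(v)=\frac1{2\pi}\int\rho\,|\cF v|^2d\omega$.

We also need a class of test roads. Let $\chi(s)=\det(sI-A)$, $N=\chi g$, and
\[
p(s)=\chi(-s)\chi(s)-\alpha^2N(-s)\tp WN(s).
\]
This polynomial has degree eight, and $p(i\omega)=|\chi(i\omega)|^2(1-\alpha^2q)>0$. With $D=d/dt$, set $\cV_T=p(D)C_c^\infty(0,T)$. A function $v\in C_c^\infty(0,T)$ lies in $\cV_T$ exactly when the solution of $p(D)\xi=v$ that starts at rest is again at rest at time $T$. Thus $\cV_T$ is defined by eight linear conditions.

The following lemmas are used in the next section.

\begin{lemma}[Borsuk--Ulam theorem \cite{matousek}]\label{lem:bu}
A continuous odd map from the unit sphere of $\R^n$ to $\R^m$ has a zero if $m<n$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
If $H$ is a symmetric matrix and $\xi$ is a standard Gaussian vector, then $\mathbb E|\xi\tp H\xi|\ge\frac2\pi\|H\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.
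\end{lemma}
\begin{proof}
Let $\xi'$ be an independent copy of $\xi$. The vectors $\xi_\pm=(\xi\pm\xi')/\sqrt2$ are standard Gaussian, and $2\xi\tp H\xi'=\xi_+\tp H\xi_+-\xi_-\tp H\xi_-$. Hence
$\mathbb E|\xi\tp H\xi|\ge\mathbb E|\xi\tp H\xi'|=\sqrt{2/\pi}\;\mathbb E|H\xi'|$.
We may take $H$ diagonal. Jensen's inequality for the vector with entries $|H_{jj}\xi'_j|$ gives $\mathbb E|H\xi'|\ge\sqrt{2/\pi}\,\|H\|_F$.
\end{proof}

\begin{lemma}\label{lem:dim}
If $\lambda\ge0$ and $0<\theta<\nu(\lambda)$, then for all large $T$ the space $\cV_T$ has a subspace of finite dimension at least $\theta T$ on which $Q(v)>\lambda\|v\|^2$ for $v\ne0$.
\end{lemma}
\begin{proof}
Choose a symmetric finite union $\Omega$ of compact intervals in $\{\rho>\lambda\}$, and $\eta\in(0,1)$, with $\eta|\Omega|>2\pi\theta$. Let $\psi\in C_c^\infty(0,1)$ equal one on an interval of length $\eta$. Consider
\[
v(t)=\psi(t/T)\sum_{\omega_j\in\Omega}c_je^{i\omega_jt},\qquad \omega_j=\frac{2\pi j}{\eta T},\quad c_{-j}=\bar c_j .
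\]
These functions form a real space of dimension $\eta T|\Omega|/(2\pi)+O(1)$. They satisfy $\|v\|^2\ge\eta T\sum|c_j|^2$, so $\sum|c_j|\le C\|v\|$.

There is $\delta>0$ such that $\rho\ge\lambda+\delta$ within distance $\delta$ of $\Omega$. At distance $d\ge\delta$ from $\Omega$, the decay of $\cF\psi$ gives $|\cF v|\le C\|v\|/(Td^2)$. Since $|\rho|\le C(1+\omega^2)$, we get $Q(v)\ge(\lambda+\delta-O(T^{-2}))\|v\|^2$. Intersecting with $\cV_T$ costs at most eight dimensions.
\end{proof}

Lemma~\ref{lem:dim} is the easy half of the time--bandwidth count used by Landau \cite{landau}.

\section{$H_\infty$ performance limits}\label{sec:III}

In this section an encoder and a filter are assumed to attain $\gamma$. The filter may be nonlinear and, unless stated otherwise, may have time stamps. We take $\ell$ large enough to bound both the preview and the lag. The first step compares two experiments that the vehicle cannot tell apart.

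\begin{lemma}\label{lem:two}
Let $v^\pm\in C_c^\infty(0,T)$ with $v=(v^+-v^-)/2\in\cV_T$. Let $\tau^\pm$ be admissible delays, equal if the filter has time stamps, and put $r^\pm(t)=(\cL v^\pm)(t-\tau^\pm(t))$. Then
\begin{equation}\label{two}
\frac1{2\pi}\int\mu|\cF v|^2d\omega\le
\frac{\|\dot v^+\|^2+\|\dot v^-\|^2}{2\beta^2}
+\frac1{4\sigma^2}\int_{-\infty}^{T+\ell}|r^+-r^-|^2dt .
\end{equation}
\end{lemma}
\begin{proof}
Write $v=p(D)\xi$ and let $w_1=\alpha N(-D)\tp WN(D)\xi$. The input $v+\alpha w_1=\chi(D)\chi(-D)\xi$ produces the state $x=N(D)\chi(-D)\xi$, which is supported in $(0,T)$. Moreover, $\cF(v+\alpha w_1)=\cF v/(1-\alpha^2q)$ and $\cF w_1=\alpha\mu\,\cF v$. Hence
\begin{equation}\label{elim}
\int x\tp Wx\,dt-\|w_1\|^2=\frac1{2\pi}\int\mu|\cF v|^2d\omega .
\end{equation}
Run two experiments with the roads $v^\pm$, the delays $\tau^\pm$, and the disturbances
\[
w_1^\pm=\pm w_1,\qquad w_3^\pm=\mp C_0x/\epsilon,\qquad
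w_4^\pm=\mp\frac{r^+-r^-}{2\sigma}\,1_{t\le T+\ell}.
\]
Their states differ by $2x$, and their measurements agree up to time $T+\ell$. The estimates therefore agree up to time $T$, so the mean of the two squared errors is at least $\|x\|^2$. Averaging (\ref{gamma}) over the two experiments and using (\ref{elim}) gives (\ref{two}).
\end{proof}

Call a Borel map $\phi:\R\to\R$ a \emph{warp} if $t\le\phi(t)\le t+\Delta$. Each warp gives an admissible delay $\tau(t)=t-\phi(t-\tau_M)$. For $v\in\cV_T$, let $f_v$ equal $\frac12(\cL v-\cL(-v))$ on $J=[-\ell,T+\ell]$ and zero elsewhere. The encoded signals vanish before $-\ell$, so Lemma~\ref{lem:two} with $v^\pm=\pm v$ and the energy constraint yield
\begin{equation}\label{key}
Q(v)\le\|f_v\circ\phi\|^2\ \text{ for every warp }\phi,\qquad \|f_v\|\le\|v\| .
\end{equation}

\noindent\emph{Remark:} Lemmas~\ref{lem:dim} and \ref{lem:two} use only the condition $\alpha^2q<1$. If $\rho>1$ somewhere, they contradict (\ref{key}) already for $\phi(t)=t$. If $\alpha^2q(\omega)>1$, take $v=0$, $w_4=0$, $w_1$ concentrated near $\pm\omega$, and $w_3=-C_0x/\epsilon$. The measurements then vanish and (\ref{gamma}) fails. So, apart from the boundary case, Assumption~\ref{as:level} excludes only levels that cannot be attained even with a constant delay.

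\begin{theorem}\label{th:cont}
If a continuous encoder attains $\gamma$, then $\Delta\,\nu(\lambda)\le k(1-\lambda)$ for all $\lambda\in[0,1)$.
\end{theorem}
\begin{proof}
For $h>\Delta$, let $\phi_h$ equal $jh$ on $[jh-\Delta,jh]$, $j\in\Z$, and be affine between these intervals. This warp stalls at each grid point and then catches up with slope $h/(h-\Delta)$. For $h\le\Delta$, let $\phi_h$ round up to $h\Z$. In both cases,
\begin{equation}\label{stall}
f=0\text{ on }h\Z\quad\Longrightarrow\quad\|f\circ\phi_h\|^2=(1-\Delta/h)_+\|f\|^2 .
\end{equation}
Take $h=\Delta/(1-\lambda)$ and suppose that $\nu(\lambda)>k/h$. For large $T$, Lemma~\ref{lem:dim} gives a subspace whose dimension exceeds $k$ times the number of points of $h\Z\cap J$. On its unit sphere, the map $v\mapsto(f_v(t))_{t\in h\Z\cap J}$ is odd and continuous. By Lemma~\ref{lem:bu} it has a zero $v$. Then (\ref{key}) and (\ref{stall}) give $Q(v)\le\lambda\|v\|^2$, which contradicts the choice of the subspace.
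\end{proof}

This use of the Borsuk--Ulam theorem follows the theory of nonlinear widths \cite{devore}. Theorem~\ref{th:cont} treats one value of $\lambda$ at a time. For linear encoders the demands at different values add up, because of the following inequality.

\begin{lemma}[Trace inequality]\label{lem:trace}
Let $M(t)$ be a bounded Borel family of positive semidefinite $n\times n$ matrices of rank at most $k$. Suppose that $M$ vanishes outside an interval of length $L$ and that $\int M\,dt\le I$. If $0<P<I$ and $\int M(\phi(t))\,dt\ge P$ for every warp $\phi$, then
\begin{equation}\label{trace}
\tr(I-P)^{-1}\le\min\Big\{\frac{2kL}{\Delta}+k,\ \ \frac{kL}{\Delta}+\pi\sqrt k\,n\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $G=\int M\,dt$. For $X>P$ define
\[
F(X)=\tr\big((X-P)^{-1}X\big)=n+\tr\big((X-P)^{-1}P\big).
\]
This function is convex and nonincreasing in the semidefinite order, and $F(I)$ is the left side of (\ref{trace}).

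For the first bound we use half of the jitter to sample and the other half to drop one sample. Let $a=\Delta/2$, $u\in[0,a)$, $s_j=u+ja$ and $G_u=a\sum_jM(s_j)$. Fix an index $m$. Set $\phi=s_j$ on $[s_j-a,s_j)$ for $j<m$, and $\phi=s_j$ on $[s_j-2a,s_j-a)$ for $j>m$. These intervals tile $\R$ and $\phi$ is a warp. Hence
\begin{equation}\label{drop}
aM(s_m)\le G_u-P\quad\text{for every }m .
\end{equation}
At most $L/a+1$ of the matrices $M(s_m)$ are nonzero. Summing (\ref{drop}) over them gives $(L/a+1)(G_u-P)\ge G_u\ge P>0$, so $G_u>P$. By (\ref{drop}) and the rank bound,
\[
\tr\big((G_u-P)^{-1}aM(s_m)\big)\le k .
\]
Summing over $m$ gives $F(G_u)\le k(L/a+1)$. The mean of $G_u$ over $u$ is $G$. Therefore $G>P$, and $F(I)\le F(G)\le k(L/a+1)$.

For the second bound we estimate $F(G)$ again. Multiply $M$, $G$ and $P$ on both sides by $(G-P)^{-1/2}$. This preserves $F(G)$, the rank bound and the hypothesis on warps. We may thus assume that $G-P=I$ and $F(G)=\tr G$. Let $\bar M(t)=\Delta^{-1}\int_t^{t+\Delta}M(s)\,ds$. The warp that equals $s$ for $s<t$ and $s+\Delta$ for $s\ge t$ skips the interval $[t,t+\Delta)$. It gives $G-\Delta\bar M(t)\ge P$, that is,
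\begin{equation}\label{skip}
\bar M(t)\le I/\Delta .
\end{equation}
Next fix $\xi\in\R^n$ and $h\in[0,\Delta]$. Let $\phi(t)$ be whichever of $t$ and $t+h$ gives the smaller value of $\xi\tp M\xi$, with ties resolved in favor of $t$. The minimum of two numbers is their mean minus half their distance, so
\[
\int\big|\xi\tp\big(M(t)-M(t+h)\big)\xi\big|\,dt\le2\xi\tp(G-P)\xi=2|\xi|^2 .
\]
Take the expectation over a standard Gaussian $\xi$, apply Lemma~\ref{lem:gauss}, and average over $h$. This gives
\begin{equation}\label{osc}
\int\|M(t)-\bar M(t)\|_F\,dt\le\pi n .
\end{equation}
Let $\Pi$ be the orthogonal projection onto the range of $M(t)$. By (\ref{skip}),
\[
\tr M(t)=\tr\big(\Pi\bar M(t)\big)+\tr\big(\Pi(M(t)-\bar M(t))\big)
\le\frac k\Delta+\sqrt k\,\|M(t)-\bar M(t)\|_F .
\]
Integrating over the interval that carries $M$ and using (\ref{osc}) completes the proof.
\end{proof}

\begin{theorem}\label{th:lin}
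If a linear encoder attains $\gamma$, then
\begin{equation}\label{nec}
\Delta\,\max\big\{\nu(0),\ \tfrac12\Lambda,\ \Lambda-\pi\sqrt k\,\nu(0)\big\}\le k .
\end{equation}
\end{theorem}
\begin{proof}
The first entry is Theorem~\ref{th:cont} with $\lambda=0$. Let $U\subset\cV_T$ be finite-dimensional. Let $v_1,\dots,v_n$ be $L_2$-orthonormal eigenvectors for the positive eigenvalues $\rho_1,\dots,\rho_n$ of $Q$ on $U$. These eigenvalues are at most $\max\rho<1$. Put
\[
\Gamma=[f_{v_1}\ \cdots\ f_{v_n}],\qquad M=\Gamma\tp\Gamma,\qquad P=\operatorname{diag}(\rho_j),\qquad L=T+2\ell .
\]
By (\ref{key}) and linearity, Lemma~\ref{lem:trace} applies. It also applies to any subset of the eigenvectors, in particular to those with $(1-\rho_j)^{-1}>\pi\sqrt k$. With $\varphi_1(\lambda)=(1-\lambda)^{-1}$ and $\varphi_2=(\varphi_1-\pi\sqrt k)_+$, we obtain
\begin{equation}\label{sums}
\sum_j\varphi_1(\rho_j)\le\frac{2kL}\Delta+k,\qquad \sum_j\varphi_2(\rho_j)\le\frac{kL}\Delta .
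\end{equation}

Let $\varphi$ be $\varphi_1$ or $\varphi_2$. Take a finite step function $\sum_mc_m1_{(\lambda_m,1)}\le\varphi$ with $c_m,\lambda_m\ge0$. Let $U$ be the sum of the subspaces that Lemma~\ref{lem:dim} provides for the values $\lambda_m$. By the min--max principle, at least $(\nu(\lambda_m)-o(1))T$ eigenvalues exceed $\lambda_m$. Hence
\[
\liminf_{T\to\infty}\frac1T\sum_j\varphi(\rho_j)\ge\sum_mc_m\nu(\lambda_m).
\]
Since $\varphi$ is continuous, nonnegative and nondecreasing, the supremum of the right side over such step functions is $\frac1{2\pi}\int_{\cB}\varphi(\rho)\,d\omega$. This equals $\Lambda$ for $\varphi_1$ and is at least $\Lambda-\pi\sqrt k\,\nu(0)$ for $\varphi_2$. Now (\ref{nec}) follows from (\ref{sums}).
\end{proof}

These limits depend on the measure of the demanding frequencies and not on their location. For comparison, we record two elementary limits that apply to the architecture of \cite{li}, where the location matters.

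\begin{proposition}\label{pr:raw}
Let $\omega>0$.
\begin{enumerate}
\item[(i)] If the unencoded signal $f=v$ attains $\gamma$, then $\rho(\omega)\le(1-\omega\Delta/\pi)_+$.
\item[(ii)] If an encoder that commutes with time shifts attains $\gamma$ with a filter without time stamps, then $\mu(\omega)\sin^2(\omega h/2)\le\omega^2/\beta^2$ for all $h\in[0,\Delta]$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Fix a nine-dimensional subspace of $C_c^\infty(0,1)$. For each $T$ it contains $\psi\ne0$ such that $v=\psi(t/T)\sin\omega t$ lies in $\cV_T$. Apply (\ref{key}) and (\ref{stall}) with $h=\pi/\omega$. As $T\to\infty$, $Q(v)/\|v\|^2$ tends to $\rho(\omega)$ uniformly in $\psi$.

(ii) Fix a nonzero $\psi\in C_c^\infty(0,1)$ and let $u=p(D)[\psi(t/T)\cos\omega t]$. For large $T$, apply Lemma~\ref{lem:two} with $v^\pm(t)=u(t\pm h/2)$, $\tau^+=\tau_m+h$ and $\tau^-=\tau_m$. Then $r^+=r^-$, and $|\cF v(\omega')|=|\sin(\omega'h/2)\,\cF u(\omega')|$. Divide (\ref{two}) by $\|u\|^2$ and let $T\to\infty$, so that the spectrum of $u$ concentrates at $\pm\omega$.
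\end{proof}

The bound in (ii) does not improve with the preview or with the number of channels.

\section{Encoder and filter design}\label{sec:IV}

In this section we assume that $\Delta\Lambda<k$. A value that is held for a time $h>\Delta$ is received unchanged during a known interval of length $h-\Delta$, whatever the delay does. To deliver a fraction $\rho$ of its energy, it is enough to hold it for the time $\Delta/(1-\rho)$. We apply this rule to local Fourier coefficients of the road.

First we add a margin. For small $\delta>0$, let $\Omega=\{\rho>-\delta\}\cup(-\delta,\delta)$ and $\bar\rho=(\rho+\delta)\zeta+\delta\zeta_0$. Here $\zeta$ and $\zeta_0$ are smooth even functions with values in $[0,1]$. The first equals one on $\{\rho\ge0\}$ and is supported in $\{\rho>-\delta\}$. The second equals one at zero and is supported in $(-\delta,\delta)$. Since $\rho$ has finitely many zeros, we can fix $\delta$ so that
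\begin{equation}\label{margin}
0\le\bar\rho<1,\qquad\bar\rho>\rho,\qquad\bar\rho(0)>0,\qquad
\bar\Lambda:=\frac1{2\pi}\int_\Omega\frac{d\omega}{1-\bar\rho}<\frac k\Delta .
\end{equation}
Define
\[
b=\frac{\bar\rho}{\sigma^2}+\frac{\omega^2}{\beta^2},\qquad
S=\frac{\bar\rho}{\sigma^2b},\qquad R=\frac Sb,\qquad\Sigma=\alpha^2+\frac1b .
\]
The functions $S$ and $R$ are even, smooth and compactly supported, and $S(0)=1$. From $b>\mu$, and $q\to0$ at infinity, we get
\begin{equation}\label{slack}
\sup_\omega q(\omega)\Sigma(\omega)<1 .
\end{equation}

Choose $\eta>0$ with $(1+\eta)\Delta\bar\Lambda<k$, and a real $\psi\in C_c^\infty(0,1+\eta)$ with $\sum_{m\in\Z}\psi(t-m)^2=1$. For a block length $T$, let $T'=(1+\eta)T$ and
\[
\psi_m(t)=\psi(t/T-m),\qquad\omega_j=\frac{2\pi j}{T'},\qquad
u_j(t)=\frac{\cos\omega_jt+\sin\omega_jt}{\sqrt{T'}} .
\]
The functions $u_j$, $j\in\Z$, form an orthonormal basis on every interval of length $T'$. Hence the coefficients $c_{mj}=\int\psi_mu_jv\,dt$ satisfy $\sum c_{mj}^2=\|v\|^2$.

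The cloud sends $c_{mj}$ only if $\bar\rho_j:=\bar\rho(\omega_j)>0$. It does so by holding the value $c_{mj}/\sqrt{h_j}$ on one channel during a slot of length
\begin{equation}\label{hold}
h_j=\frac{\Delta}{1-\bar\rho_j}.
\end{equation}
Outside the slots it sends zero. The lengths $h_j$ are bounded independently of $T$, and their sum over one block is at most $T'\Delta\bar\Lambda+o(T)$. For large $T$, filling the $k$ channels one after another therefore places all slots of block $m$ in $[(m-1)T-\tau_M,\,mT-\tau_M)$. This defines a linear encoder with preview $T+T'+\tau_M$.

For a slot $[a,a+h_j)$, the vehicle averages the corresponding component of $y_1$ over $[a+\tau_M,\,a+h_j+\tau_m)$ and multiplies by $\sqrt{h_j}$. This interval has length $\bar\rho_jh_j$, and the intervals on one channel are disjoint. For every admissible delay the result is
\begin{equation}\label{chat}
\hat c_{mj}=c_{mj}+\sigma\bar\rho_j^{-1/2}n_{mj},\qquad\sum n_{mj}^2\le\|w_4\|^2,
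\end{equation}
by Bessel's inequality. Block $m$ has arrived by time $mT$, so the road estimate
\begin{equation}\label{vhat}
\hat v(t)=\frac1{\kappa(t)}\sum_{m,j}S(\omega_j)\,\hat c_{mj}\,\psi_m(t)u_j(t)
\end{equation}
is causal. Here $\kappa(t)$ is the same sum with $\hat c_{mj}$ replaced by $\int\psi_mu_j\,dt$. This normalization reproduces constants exactly, which is needed because $v$ can drift and need not lie in $L_2$. The state estimate is
\begin{equation}\label{filter}
\dot{\bar x}=A\bar x+B_r\hat v,\qquad\hat x=\bar x+K(y_0-C_0\bar x).
\end{equation}

\begin{theorem}\label{th:design}
Let $\Delta\Lambda<k$ and let $T$ be large. If $\gamma\le\epsilon$, the encoder above and the causal filter (\ref{filter}) with $K=(\gamma/\epsilon)^2C_0\tp$ attain $\gamma$. If $\gamma>\epsilon$, they attain $\gamma$ with $K$ a convolution that has a finite lag.
\end{theorem}
\begin{proof}
We identify a function of $\omega$ with its Fourier multiplier. For a real even $H\in C_c^\infty(\R)$ with convolution kernel $\check H$, define
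\[
H_Tv=\sum_{m,j}H(\omega_j)\langle v,\psi_mu_j\rangle\,\psi_mu_j .
\]
By evenness and Poisson summation, $H_T$ has the kernel
\[
H_T(t,s)=\Psi(t,s)\sum_{l\in\Z}\check H(t-s+lT'),\qquad\Psi(t,s)=\sum_m\psi_m(t)\psi_m(s).
\]
We have $|\Psi|\le1$ and $|1-\Psi|\le C|t-s|/T$. The support of $\psi$ is compact in $(0,1+\eta)$, so there is $c>0$ such that $|t-s+lT'|\ge c|l|T$ wherever $\Psi\ne0$. Since $\check H$ decays rapidly,
\begin{equation}\label{kernel}
|H_T(t,s)-\check H(t-s)|\le\frac{C}{T(1+|t-s|)^3}.
\end{equation}
In particular, $\kappa=S_T1=1+O(1/T)$ uniformly in $t$, and $R_T=R+O(1/T)$ in operator norm.

By (\ref{chat}) and (\ref{vhat}), $\hat v=\kappa^{-1}(S_Tv+X_Tn)$, where
\[
X_Tn=\sum_{m,j}\sqrt{R(\omega_j)}\,n_{mj}\psi_mu_j,\qquad X_TX_T^*=R_T .
\]
The kernel of $\kappa^{-1}S_T-S$ is bounded by a multiple of the right side of (\ref{kernel}), and its integral over $s$ is zero. Minkowski's inequality gives
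\[
\|(\kappa^{-1}S_T-S)v\|\le\frac CT\int\frac{\|v(\cdot+h)-v\|}{(1+|h|)^3}\,dh\le\frac{C'}T\|\dot v\| .
\]
Also, $v-Sv=Vw_2$ with the bounded multiplier $V=\beta(1-S)/(i\omega)$, and $|V|^2+R=1/b$. The total road error $d=v-\hat v+\alpha w_1$ therefore satisfies
\begin{equation}\label{gram}
d=Y_T(w_1,w_2,n),\qquad Y_T=[\,\alpha\ \ V\ \ {-X_T}\,]+O(1/T),\qquad Y_TY_T^*=\Sigma+O(1/T).
\end{equation}
The signal $z=x-\bar x$ is the response of $g$ to $d$.

Suppose that $\gamma\le\epsilon$ and put $\theta=\gamma^2/\epsilon^2\le1$. The first component of $x-\hat x$ is $z_1$, and the other three are $(1-\theta)C_0z-\theta\epsilon w_3$. By convexity of the squared norm,
\[
\gamma^{-2}|x-\hat x|^2\le z\tp Wz+|w_3|^2 .
\]
Here $W\ge0$, so $\int z\tp Wz\,dt=\|\sqrt q\,d\|^2$. By (\ref{slack}) and (\ref{gram}), $\sqrt q\,Y_T$ is a contraction for large $T$. Together with $\|n\|\le\|w_4\|$ this proves (\ref{gamma}).

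Suppose that $\gamma>\epsilon$. First take the multiplier $K=\Sigma\,g(C_0g)^*/(\epsilon^2+\Sigma|C_0g|^2)$. The error is $(g-KC_0g)d-\epsilon Kw_3$. By (\ref{gram}), the operator from $(w_1,w_2,n,w_3)$ to the error, multiplied by its adjoint, converges in norm to
\[
\frac{gg^*}{\Sigma^{-1}+|C_0g|^2/\epsilon^2}.
\]
This multiplier has norm less than $\gamma^2$ by (\ref{slack}). Finally, $K$ is continuous and vanishes at infinity. It can therefore be approximated uniformly by convolutions with real, compactly supported kernels, and the strict inequality is preserved.
\end{proof}

\noindent\emph{Remark:} The cloud and the vehicle share a slot schedule, but the vehicle never learns $\tau$. The design also works if each channel has its own delay. The limits of Section~\ref{sec:III} then hold as well, since the delays may coincide.

We now combine the two directions. Let $\Delta_{\rm lin}$ and $\Delta_{\rm cont}$ be the suprema of the jitters at which linear and continuous encoders attain $\gamma$. The next result holds whether or not time stamps are allowed and, for $\gamma\le\epsilon$, whether or not the filter must be causal.

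\begin{corollary}\label{co:main}
If $\cB$ is nonempty, then
\[
\frac k\Lambda\le\Delta_{\rm lin}\le\frac{2k}\Lambda,\qquad
(1-\max\rho)\frac{2\pi k}{|\cB|}\le\Delta_{\rm lin}\le\Delta_{\rm cont}\le\frac{2\pi k}{|\cB|}.
\]
As $\sigma\to0$, both suprema equal $2\pi k/|\cB|+O(\sigma^2)$.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{th:cont}--\ref{th:design} and $\Lambda\le\nu(0)/(1-\max\rho)$. The set $\cB$ does not depend on $\sigma$, and $\rho$ is proportional to $\sigma^2$.
\end{proof}

\begin{corollary}\label{co:small}
Suppose that at a level $\gamma_0<\epsilon$ we have $\alpha^2q<1$ and $\max\rho=1$. Suppose also that the maximum is reached only at $\pm\omega_*$, where $\omega_*>0$, and that $c_1=-\frac12\partial_\omega^2\rho>0$ there. Let $c_2=-\partial_\gamma\rho$ at $(\omega_*,\gamma_0)$. As $\Delta\to0$, the infimum of the levels attained by linear encoders and causal filters is
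\begin{equation}\label{quad}
\gamma_0+(1+o(1))\frac{\Delta^2}{c_1c_2k^2}.
\end{equation}
Continuous encoders can reduce the second term by at most the factor $\pi^2+o(1)$. With $f=v$, every attainable level is at least $\gamma_0+(1+o(1))\,\omega_*\Delta/(\pi c_2)$, even with time stamps.
\end{corollary}
\begin{proof}
Since $\partial_\gamma q=-2\gamma^{-3}|g|^2<0$, we have $c_2>0$, and Assumption~\ref{as:level} holds at $\gamma=\gamma_0+\delta$ for every $\delta>0$. Near $(\omega_*,\gamma_0)$,
\[
1-\rho=(1+o(1))\big(c_2\delta+c_1(\omega-\omega_*)^2\big).
\]
The two peaks give $\Lambda=(1+o(1))(c_1c_2\delta)^{-1/2}$, while $\nu(0)$ stays bounded. Attainability is monotone in $\gamma$, so Theorem~\ref{th:design} and the third entry of (\ref{nec}) prove (\ref{quad}). For continuous encoders, use Theorem~\ref{th:cont} with $1-\lambda=2c_2\delta$, where $\nu(\lambda)=(1+o(1))\frac2\pi\sqrt{c_2\delta/c_1}$. The last claim is Proposition~\ref{pr:raw}(i) at $\omega_*$.
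\end{proof}

\section{Numerical example}\label{sec:V}

We take the parameters of \cite{li}: $M_s=290$~kg, $M_{us}=60$~kg, $k_s=16800$~N/m, $k_{us}=19000$~N/m, $c_s=200$~N$\cdot$s/m and $\alpha=0.1$. They give
\[
g(s)=\frac{1}{87s^4+350s^3+56950s^2+19000s+1596000}
\begin{bmatrix}-s(87s^2+350s+29400)\\27550s^2+19000s+1596000\\-27550s\\19000s+1596000\end{bmatrix},
\]
with a body resonance near $5.417$~rad/s. The noise gains are not reported in \cite{li}. For illustration we choose $\beta=10$, $\epsilon=20$ and $k=1$, and let $\sigma\to0$.

We compare with the whole architecture of \cite{li} and not with a value of its LMIs. Taken as strict inequalities, those LMIs require the plant, including the road integrator, to be Hurwitz. They therefore have no solution for this road model.

By (\ref{rho}), $\cB=\{\omega:\gamma_b(\omega)>\gamma\}$, where
\[
\gamma_b(\omega)^2=\frac{|g(i\omega)|^2}{(\alpha^2+\beta^2/\omega^2)^{-1}+|C_0g(i\omega)|^2/\epsilon^2}.
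\]
The condition $\alpha^2q<1$ sets a floor of about $3.74$, caused by the unmapped disturbance. By Corollary~\ref{co:main}, the limiting optimum is the infimum of the levels above this floor with $|\cB|\le2\pi/\Delta$. Table~\ref{tab1} lists it together with the bounds of Proposition~\ref{pr:raw} at the body resonance. The entries are rounded values of these formulas, not results of time-domain simulation.

\begin{table}[h]
\caption{Attenuation levels for one channel as $\sigma\to0$}\label{tab1}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Jitter $\Delta$ & 0.2 s & 0.5 s & 1 s\\
\hline
Best linear or continuous encoder, causal filter & 3.74 & 5.07 & 8.2\\
Any time-invariant encoder, no time stamps & $\ge17.5$ & $\ge19.2$ & $\ge19.2$\\
Unencoded road signal, with time stamps & -- & -- & $\ge19.2$\\
\hline
\end{tabular}
\end{table}

The estimate $\hat x=C_0\tp y_0$, which ignores the cloud, attains the level $20$. The design in \cite{li} uses $\tau_M=0.5$~s. For delays in $[0,0.5]$~s and our noise gains, no filter without time stamps gains more than four percent from the unencoded road signal, while encoding lowers the level almost fourfold. At $\Delta=1$~s, time stamps no longer rescue the unencoded signal. The optimal encoder then sends two separate bands, approximately $[0,1.70]$ and $[4.53,5.97]$~rad/s.

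\section{Conclusions}\label{sec:VI}

We determined how far road preview and additional channels can improve cloud-aided $H_\infty$ suspension filtering when the transmitted energy may not exceed that of the road signal. For linear encoders, the tolerable jitter lies between $k/\Lambda$ and $2k/\Lambda$. The design holds each local Fourier coefficient of the road for about $\Delta/(1-\rho)$, and it is asymptotically optimal for small link noise and, among linear encoders at a nondegenerate resonance, for small jitter. We have not determined the best constant between these two regimes, the limit for causal filters when $\gamma>\epsilon$, or the limit for discontinuous encoders.

\end{document}
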